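# The size of exact reformulations of the robust location transportation recourse problem with a fixed number of sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabrel, Lacroix, Murat and Remli solve the recourse problem of the robust location transportation problem by a mixed integer program with one binary variable per customer. We study how far this program can be improved when the number $m\ge2$ of sources is fixed and the number $n$ of customers grows. We consider exact reformulations in which the nominal demands appear only in the objective, and do so affinely. Enumerating dual extreme points gives a linear reformulation with $O(n^{m-1})$ inequalities. We prove, without any complexity assumption, that this exponent is optimal. On an explicit road network, every such reformulation with $b$ binary variables and $\sigma$ inequalities satisfies $2^b(\sigma+1)\ge n^{m-1-o(1)}$, even if it is exact only near the uniform demand vector. For polynomially bounded integer costs and nearly linear size, the number of binary variables needed in the worst case lies between $(m-2-o(1))\log_2n$ and $(m-1)\log_2n+O(1)$. The same network shows that the recourse problem is W[1]-hard in $m$, and that it has no $g(m)n^{o(m)}$ time algorithm under the exponential time hypothesis.

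*Keywords:* Robust optimization; Budget of uncertainty; Location transportation problem; Mixed integer linear programming; Extended formulations

## 1. Introduction

In two-stage robust optimization [3], some decisions are fixed in advance and the others respond to the observed data. A first-stage decision is judged by the worst case of its best response over an uncertainty set. A common choice of set is that of Bertsimas and Sim [4], in which at most $\Gamma$ parameters leave their nominal values. Computing the worst case is the recourse problem, which exact algorithms solve repeatedly.

A standard application is the location transportation problem [1,10,20], where $m$ sources are stocked before the demands of $n$ customers are known. Gabrel, Lacroix, Murat and Remli [10] use two descriptions of its recourse value. The first is linear, with one inequality per extreme point of a bilinear program. The second has $O(mn)$ inequalities and $n$ binary variables, and they strengthen it with a tight big-$M$ bound. Their recourse experiments concentrate on instances with many more customers than sources. Some instances with only ten sources remain unsolved, so it is natural to ask for a better reformulation in this regime.

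The known hardness results do not answer this question. Atamtürk and Zhang [1] prove that separation for two-stage robust flows is NP-hard on bipartite networks, and Poss et al. [15] classify general robust linear problems. For fixed $m$, however, the recourse problem is polynomial.

Lower bounds on the size of formulations go back to Yannakakis [19]. They include exponential bounds for combinatorial polytopes [9], bounds on the number of integer variables [5], and specially constructed polytopes of low dimension that need almost as many inequalities as they have vertices [12]. To our knowledge, no bound superlinear in $n$ was known for the recourse problem with any fixed $m$, and its parameterized complexity in $m$ had not been determined.

We determine the exact exponent for reformulations in which the nominal demands enter only the objective, affinely. For fixed $m$, a linear reformulation that is exact on a neighborhood of a given demand vector may need $n^{m-1-o(1)}$ inequalities. Thus auxiliary variables cannot improve on enumeration by any power of $n$. Each binary variable divides this lower bound by at most two. By contrast, $O(mn)$ inequalities suffice when $\Gamma=0$ or $\Gamma=n$.

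The proof has two parts. We first build a network on which the convex contribution of the budget exactly cancels the concave contribution of the nominal demands, on a large grid of dual prices. Small changes of the demands then produce arbitrary functions of the differences between prices. We next prove a covering bound using such functions alone. This restriction is the main difficulty. An arbitrary constraint on two prices with $N$ values each takes $N^2$ numbers to describe, so encoding general pairwise constraints with $O(n)$ numbers would lose half of the exponent.

Section 2 states the model and gives the upper bounds. Section 3 constructs the network. Section 4 proves the lower bounds on size and on running time.

## 2. Robust location transportation problem

Source $i$ holds a supply $y_i$, and shipping one unit from it to customer $j$ costs $\mu_{ij}\ge0$. The demand of customer $j$ is $\bar\beta_j+\hat\beta_jz_j$, where $\hat\beta_j\ge0$ and $z$ belongs to

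$$\mathcal Z(\Gamma)=\Big\{z\in[0,1]^n:\ \sum_j z_j\le\Gamma\Big\},\qquad \Gamma\in\{0,\dots,n\}.$$

We call $(y,\bar\beta)$ *admissible* if it is nonnegative and satisfies the total recourse condition $\sum_iy_i\ge\sum_j(\bar\beta_j+\hat\beta_j)$ of [10]. The recourse value is

$$\varphi(y,\bar\beta)=\max_{z\in\mathcal Z(\Gamma)}\ \min_{t\ge0}\Big\{\sum_{i,j}\mu_{ij}t_{ij}:\ \sum_jt_{ij}\le y_i\ \ \forall i,\quad \sum_it_{ij}\ge\bar\beta_j+\hat\beta_jz_j\ \ \forall j\Big\}.$$

The first stage minimizes $\varphi$ plus opening and supply costs, subject to capacities on $y$.

For a vector of prices $u\in\mathbb R^m_+$, put

$$v_j(u)=\min_i(\mu_{ij}+u_i),\qquad \tau(u)=\max_{z\in\mathcal Z(\Gamma)}\sum_j\hat\beta_jv_j(u)z_j .$$

Thus $\tau(u)$ is the sum of the $\Gamma$ largest numbers $\hat\beta_jv_j(u)$. Linear programming duality gives

$$\varphi(y,\bar\beta)=\max_{u\ge0}F(u),\qquad F(u)=-y\cdot u+\bar\beta\cdot v(u)+\tau(u).\tag{1}$$

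**Definition 1.** Fix $\mu$, $\hat\beta$, $\Gamma$ and a set $\mathcal D$ of admissible data. A *$(\sigma,b)$-reformulation on $\mathcal D$* is a mixed binary linear maximization problem with the following properties.

- It has at most $\sigma$ inequalities and $b$ binary variables, and any number of equations and continuous variables.
- Its constraints do not depend on $(y,\bar\beta)\in\mathcal D$.
- The coefficients and the constant term of its objective are affine in $(y,\bar\beta)$.
- Its optimal value is $\varphi(y,\bar\beta)$ for every $(y,\bar\beta)\in\mathcal D$.

The reformulation may depend on $\mu,\hat\beta,\Gamma$ and $\mathcal D$ in any way. It need not contain the variables $u,v,z$ or be efficiently computable. Some data have to vary, since otherwise one could simply write down the optimal value.

The mixed integer program of [10], with big-$M$ constants valid throughout $\mathcal D$, is an $(O(mn),n)$-reformulation. Definition 1 also covers linear minimization problems in which $(y,\bar\beta)$ enters only the right hand side, affinely, as it does in cutting plane and scenario formulations. Indeed, if such a problem has $\sigma$ inequalities and value $\varphi$, its dual is a $(\sigma,0)$-reformulation.

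In all size bounds below, asymptotic notation refers to $n\to\infty$ with $m$ fixed.

### 2.1. Reformulations for few sources

We begin with the classical forest structure of dual transportation polyhedra (see [2]). Let $G$ be the set of vectors $(\mu_{ij}-\mu_{i'j})\mathbf 1_I\in\mathbb R^m$, where $i,i'$ are sources, $j$ is a customer and $I$ is a set of sources. Then $0\in G$ and $|G|\le m^22^mn$. Let $D=\max_{i,i',j}(\mu_{ij}-\mu_{i'j})$, and let $\mathcal N$ be the set of points of $[0,D]^m$ that are sums of $m-1$ elements of $G$.

**Proposition 1.** *For all admissible data, the maximum in (1) is attained in $\mathcal N$.*

**Proof.** Fix a worst scenario $z$. Since costs are nonnegative, the demand constraints can be written as equations. The dual polyhedron $\{(u,v):u\ge0,\ v_j-u_i\le\mu_{ij}\}$ is pointed, so it has an optimal extreme point $(u,v)$. This $u$ maximizes $F$.

Join $i$ and $j$ when $v_j-u_i=\mu_{ij}$. Every component of this graph contains a source with $u_i=0$, since otherwise all its variables could be shifted slightly in both directions. Take a spanning forest rooted at such sources.

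A nonroot source $i'$ has a parent $j$ and a grandparent $i$, and $u_{i'}-u_i=\mu_{ij}-\mu_{i'j}$. Let $I$ be the set of sources in the subtree of $i'$. Summing the vectors $(\mu_{ij}-\mu_{i'j})\mathbf 1_I$ over the at most $m-1$ nonroot sources gives $u$. Finally, for any root $i_0$ we have $u_{i'}=v_j-\mu_{i'j}\le\mu_{i_0j}-\mu_{i'j}\le D$. □

**Corollary 1.** *Fix $m\ge2$. On the set of all admissible data:*

1. *there is an $(O(n^{m-1}),0)$-reformulation, and $\varphi$ can be evaluated in $O(n^m)$ arithmetic operations;*
2. *if the costs are integers in $[0,K]$, with $K\ge2$, there is a reformulation with $O(n\log K)$ inequalities and $(m-1)\log_2n+O(1)$ binary variables.*

**Proof.** For the first statement, maximize $\sum_{u\in\mathcal N}\lambda_uF(u)$ subject to $\lambda\ge0$ and $\sum_u\lambda_u=1$. Each $F(u)$ is affine in the data and can be computed in $O(n)$ operations by selection.

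For the second, we use a logarithmic encoding as in [18]. Give the elements $g\in G$ distinct codes $\kappa(g)\in\{0,1\}^{\lceil\log_2|G|\rceil}$. For $p=1,\dots,m-1$, introduce variables $\lambda_{pg}\ge0$ with $\sum_g\lambda_{pg}=1$, and require $\sum_g\lambda_{pg}\kappa(g)$ to equal a vector of binary variables. Each $\lambda_p$ is then a unit vector.

Let $g_{il}$ be the $l$th binary digit of $g_i+K\in[0,2K]$, and put

$$\chi_{pil}=\sum_gg_{il}\lambda_{pg},\qquad u_i=\sum_p\Big(\sum_l2^l\chi_{pil}-K\Big).$$

Every $\chi_{pil}$ is automatically $0$ or $1$. Its product with a continuous variable $z_j\in[0,1]$ is therefore described exactly by four linear inequalities [11], and $u_iz_j$ becomes a linear expression. Now maximize $-y\cdot u+\bar\beta\cdot v+\hat\beta\cdot\omega$ subject to

$$u\ge0,\qquad z\in\mathcal Z(\Gamma),\qquad v_j\le\mu_{ij}+u_i,\qquad \omega_j\le\mu_{ij}z_j+u_iz_j .$$

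For given $u$ the best value is $F(u)$, and every $u\in\mathcal N$ is feasible. □

## 3. A network on which the budget cancels the nominal demands

Let $m\ge2$, $n\ge10m^2$ and $L=\lfloor n/(10m^2)\rfloor$. The network $R(m,n)$ has three kinds of customers.

- Any two sources $i<i'$ are joined by a road of length $2L$. For $a=-L,\dots,L$, this road carries a customer $(i,i',a)$ at distance $L-a$ from $i$ and $L+a$ from $i'$.
- A dead end leaves each source. For $a=1,\dots,2L$, it carries $4m$ customers at distance $5L+1-2a$ from that source.
- This accounts for $n_0=\binom m2(2L+1)+8m^2L\le n$ customers. The remaining $n-n_0$ are located at source $m$.

The costs $\mu_{ij}$ are the shortest path distances, which are integers smaller than $n$. We set

$$\hat\beta_j=1,\qquad \Gamma=4m^2L,\qquad y_1=\dots=y_{m-1}=Y:=\frac{4n_0+\Gamma}{m},\qquad y_m=6n-(m-1)Y .$$

The supplies are positive integers with sum $6n$, so every $\bar\beta\in[3,5]^n$ is admissible. From now on $y$ is fixed and we write $\varphi(\bar\beta)$.

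All differences $\mu_{ij}-\mu_{i'j}$ are even and at most $2L$. By Proposition 1,

$$\varphi(\bar\beta)=\max\big\{F(2\xi):\ \xi\in\{0,\dots,L\}^m\big\}.\tag{2}$$

A *pattern* is a family of functions $w_{ii'}:\mathbb Z\to[-1,1]$, for $i<i'$, that vanish outside the open interval $(-L,L)$. We put

$$W(\xi)=\sum_{i<i'}w_{ii'}(\xi_i-\xi_{i'}).$$

Given a pattern and $0\le\varepsilon\le1/2$, define

$$\bar\beta_{(i,i',a)}=4-\frac\varepsilon2\big(w_{ii'}(a+1)-2w_{ii'}(a)+w_{ii'}(a-1)\big),\tag{3}$$

and give all other customers the nominal demand $4$. Every nominal demand is then within $2\varepsilon$ of $4$.

**Proposition 2.** *Let $C_0=4\sum_jv_j(0)+4L\Gamma$. With the demands (3), every $\xi\in\{0,\dots,L\}^m$ satisfies*

$$F(2\xi)\le C_0+\varepsilon W(\xi).$$

*Equality holds if $\xi_m=0$ and $m$ divides $\sum_i\xi_i$.*

**Proof.** Write $v_j=v_j(2\xi)$, let $\bar\xi$ be the mean of the $\xi_i$, and put

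$$E=\sum_{i<i'}(\xi_i-\xi_{i'})^2=m\sum_i(\xi_i-\bar\xi)^2 .$$

Prices differ by at most $2L$, which is the distance between two sources. Hence the minimum defining $v_j$ is attained at an end of the road for a customer of the first kind, and at the nearest source for the other customers. In particular, with $\delta=\xi_i-\xi_{i'}$,

$$v_{(i,i',a)}=L+\xi_i+\xi_{i'}-|a-\delta| .\tag{4}$$

For integers $|\delta|\le L$ we have $\sum_{a=-L}^L|a-\delta|=L(L+1)+\delta^2$. Summing over all customers gives

$$\sum_jv_j=\sum_jv_j(0)+2n_0\bar\xi+2(n-n_0)\xi_m-E.\tag{5}$$

We turn to the budget term. For every $\theta$,

$$\tau(2\xi)\le\Gamma\theta+\sum_j(v_j-\theta)^+,$$

with equality if exactly $\Gamma$ of the $v_j$ exceed $\theta$. Take $\theta=3L+2\bar\xi$. Customers outside the dead ends have $v_j\le3L\le\theta$. On the dead end of source $i$, the customers with index $a$ have

$$v_j-\theta=2\rho_i+1-2a,\qquad\text{where }\rho_i=L+\xi_i-\bar\xi\in[0,2L].$$

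Moreover,

$$\sum_{a=1}^{2L}(2\rho_i+1-2a)^+=\max_{p\in\{0,\dots,2L\}}(2\rho_ip-p^2)\le\rho_i^2 .$$

If $\rho_i$ is an integer, this is an equality and exactly $\rho_i$ terms are positive. Since $\sum_i\rho_i^2=mL^2+E/m$, we obtain

$$\tau(2\xi)\le\Gamma\theta+4m\sum_i\rho_i^2=4L\Gamma+2\Gamma\bar\xi+4E.\tag{6}$$

When $\bar\xi$ is an integer, exactly $4m\sum_i\rho_i=\Gamma$ customers exceed $\theta$, so (6) is an equality.

Next, $y\cdot2\xi=2mY\bar\xi+2(6n-mY)\xi_m$, where $mY=4n_0+\Gamma$. Combining this with (5) and (6), the terms in $E$ and in $\bar\xi$ cancel:

$$-y\cdot2\xi+4\sum_jv_j+\tau(2\xi)\le C_0-2(2n-\Gamma)\xi_m ,$$

with equality when $\bar\xi$ is an integer. This proves the case $\varepsilon=0$.

Finally, the second difference of (4) with respect to $a$ is $-2$ at $a=\delta$ and zero elsewhere. Since $w_{ii'}(a)=0$ for $|a|\ge L$, summation by parts gives

$$\sum_{a=-L}^L(\bar\beta_{(i,i',a)}-4)\,v_{(i,i',a)}=\varepsilon\,w_{ii'}(\delta).$$

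Thus the perturbation (3) adds exactly $\varepsilon W(\xi)$ to $F(2\xi)$. □

At the uniform demand vector, $\Omega(n^{m-1})$ price vectors are therefore optimal at the same time. In the next section we show that a reformulation cannot describe them much more concisely than by listing them.

## 4. Lower bounds for the recourse problem

A *positive rectangle* of a nonnegative matrix is a product of a set of rows and a set of columns on which all entries are positive. Following Yannakakis [19], we will turn a small reformulation into a cover of the positive entries of a certain matrix by few positive rectangles. We first define the matrix and bound its covers.

### 4.1. A covering bound for functions of differences

Let $k,r\ge1$, let $q$ be a prime, and let $d$ be a multiple of $8$, such that

$$q\ge2^{16}k^4,\qquad d\ge16k,\qquad d^2\ge8r.\tag{7}$$

Let $X$ be the set of $k\times r$ matrices over $\mathbb F_q$. The rows of $x\in X$ are denoted by $x_1,\dots,x_k$. A *test* is a sequence $h=(\alpha_t,\gamma_t)_{t=1}^d$ with $\alpha_t\in\mathbb F_q^r$ and $\gamma_t\in\mathbb F_q^k$. All probabilities refer to a uniformly random test. We put

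$$h_t(x)=x\alpha_t+\gamma_t\in\mathbb F_q^k,$$

$$A_i=\{a\in\mathbb F_q^r:\ a\cdot\alpha_t+\gamma_{ti}=0\text{ for at least }3d/4\text{ indices }t\}.$$

The matrix has one row for each test, one column for each $x\in X$, and entries

$$f_h(x)=1-\sum_i\mathbf 1[x_i\in A_i]+\sum_{i<i'}\mathbf 1[x_i-x_{i'}\in A_i-A_{i'}].\tag{8}$$

If $x_i\in A_i$ for exactly $\nu$ indices, then $f_h(x)\ge1-\nu+\binom\nu2\ge0$.

This last inequality is a clique inequality of Padberg [14]. The sets $A_i$ are preimages of Hamming balls, in the spirit of Ruzsa's niveau sets [17]. To bound rectangles we use a linear version of the Erdős–Rado sunflower lemma [8]. The use of sunflowers for lower bounds goes back to Razborov [16]; see also [13].

Call $S\subseteq X$ a *sunflower* if all matrices $x-x'$, for distinct $x,x'\in S$, have the same column space.

**Proposition 3.** *Let $s\ge2$. Every $U\subseteq X$ with $|U|>(sq^k)^k$ contains a sunflower with $s$ elements.*

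**Proof.** We prove by induction on $e$ that the conclusion holds whenever $|U|>(sq^k)^e$ and the columns of all differences of elements of $U$ lie in a subspace $V\subseteq\mathbb F_q^k$ of dimension $e$. For $e=0$ there is no such set $U$.

Let $e\ge1$. Choose a maximal $S\subseteq U$ in which all differences of distinct elements have column space $V$. If $|S|\ge s$, we are done. Otherwise, by maximality, for each $x\in U$ there are $x'\in S$ and a hyperplane $V'$ of $V$ containing the columns of $x-x'$. There are fewer than $sq^k$ pairs $(x',V')$, so one pair serves more than $(sq^k)^{e-1}$ elements. The differences of these elements have their columns in $V'$, and the induction hypothesis applies. □

An *$i$-vector* is an element of $\mathbb F_q^k$ whose coordinates are pairwise distinct and whose $i$th coordinate is zero. Call a pair $(h,x)$ *typical* if both of the following hold:

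- (T1) $x_i\notin A_i$ for every $i$;
- (T2) for every $i$ and every $c\in\mathbb F_q^k$ with $c_i=1$, the vector $h_t(x)-h_t(x)_i\,c$ is an $i$-vector for at least $7d/8$ indices $t$.

**Proposition 4.** *Let $x\in X$.*

1. *The pair $(h,x)$ is typical with probability at least $1/2$, and in that case $f_h(x)>0$.*
2. *If, for some $i$, $h_t(x)$ is an $i$-vector for at least $3d/4$ indices $t$, then $f_h(x)=0$.*

**Proof.** The vectors $h_t(x)$ are independent and uniform. By Markov's inequality, (T1) fails with probability at most $4k/(3q)$.

For fixed $(i,c)$, the vector in (T2) is uniform among the vectors whose $i$th coordinate is zero. It fails to be an $i$-vector with probability at most $k^2/q$. By (7), the probability of more than $d/8$ such failures is at most

$$2^d(k^2/q)^{d/8}\le q^{-d/16}\le q^{-k}.$$

There are $kq^{k-1}$ pairs $(i,c)$, so (T2) fails with probability at most $k/q$. The two failure probabilities add up to less than $1/2$. Also, (T1) implies $f_h(x)\ge1$.

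Under the hypothesis of the second statement, $x_i\in A_i$ and $x_l\notin A_l$ for all $l\ne i$. Suppose that $x_l-x_{l'}=a-a'$ with $l<l'$, $a\in A_l$ and $a'\in A_{l'}$. Then

$$h_t(x)_l-h_t(x)_{l'}=(a\cdot\alpha_t+\gamma_{tl})-(a'\cdot\alpha_t+\gamma_{tl'})$$

vanishes for at least $d/2$ indices $t$. By hypothesis it vanishes for at most $d/4$, a contradiction. So the two sums in (8) equal $1$ and $0$. □

**Proposition 5.** *Let $S$ be a sunflower with $s=(2q^k)^{2d}$ elements. With probability at least $1-1/|X|$, the following implication holds: if $(h,x)$ is typical for some $x\in S$, then $f_h$ has a zero in $S$.*

**Proof.** Let $V\neq\{0\}$ be the common column space. Fix an index $i$ and a vector $c\in V$ with $c_i=1$. In each coset of $V$ fix a *target*, chosen to be an $i$-vector whenever the coset contains one. The coset $V_t=h_t(x)+V$ is the same for all $x\in S$.

Starting from $S_0=S$, we perform $d$ rounds. In round $t$, consider those $x\in S_{t-1}$ for which $h_t(x)$ is the target of $V_t$. If there are at least $|S_{t-1}|/(2q^k)$ of them, the round *succeeds* and they form $S_t$. Otherwise the round *fails* and $S_t=S_{t-1}$. In all cases $|S_{t-1}|\ge(2q^k)^{d+1}$ for $t\le d$, and $S_d$ is nonempty.

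We bound the probability of failure. Let $x,x'\in S$ be distinct. The vector $h_t(x)$ is uniform and independent of $\alpha_t$, while $h_t(x')-h_t(x)=(x'-x)\alpha_t$ is uniform on $V$. Conditionally on the earlier rounds and on $V_t$, the vectors $h_t(x)$ for $x\in S_{t-1}$ are therefore pairwise independent and uniform on $V_t$.

The number of these vectors that equal the target has mean $|S_{t-1}|/|V|\ge|S_{t-1}|/q^k$, and its variance is at most its mean. By Chebyshev's inequality, round $t$ fails with conditional probability at most

$$4q^k/|S_{t-1}|\le2(2q^k)^{-d}.$$

By a union bound and (7), at least $d/8$ rounds fail with probability at most

$$2^d\big(2^{1-d}q^{-kd}\big)^{d/8}\le q^{-kd^2/8}\le q^{-kr}=1/|X|.$$

Suppose now that fewer than $d/8$ rounds fail and that $(h,x)$ is typical for some $x\in S$. By (T2), at least $7d/8$ of the cosets $V_t$ contain an $i$-vector. So at least $3d/4$ rounds succeed with an $i$-vector as their target. By Proposition 4, $f_h$ vanishes on $S_d$. □

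**Corollary 2.** *Under (7), at least $q^{kr-5k^2d}$ positive rectangles are needed to cover the positive entries of the matrix (8).*

**Proof.** Give each typical entry $(h,x)$ the probability of $h$ as its weight, and give the other entries weight zero. By Proposition 4, the positive entries have total weight at least $|X|/2$.

Let $H\times U$ be a positive rectangle. Put $s=(2q^k)^{2d}$ and $T=(sq^k)^k$. By repeated use of Proposition 3, split $U$ into sunflowers with $s$ elements and a remainder with at most $T$ elements. The remainder contributes weight at most $T$.

For $h\in H$, the function $f_h$ has no zero in $U$. By Proposition 5, each column belonging to one of the sunflowers therefore contributes weight at most $1/|X|$. So the rectangle has weight at most $T+1\le2T$, and a cover has at least $|X|/(4T)$ members. Finally,

$$4T\le q^{4k^2d+k^2+1}\le q^{5k^2d}.\qquad □$$

### 4.2. The size of reformulations

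We can now prove the main result.

**Theorem 1.** *For every $m\ge2$ there are constants $c_m$ and $n_m$ such that the following holds for all $n\ge n_m$ and $0<\eta\le1$. Consider the network $R(m,n)$ with the supplies, deviations and budget of Section 3. Every $(\sigma,b)$-reformulation on the box $\bar\beta\in[4-\eta,4+\eta]^n$ satisfies*

$$2^b(\sigma+1)\ \ge\ n^{m-1}\,2^{-c_m(\log_2n)^{2/3}}.$$

**Proof.** *Choice of parameters.* Put $k=m-1$ and $\Lambda=\log_2n$. By Bertrand's postulate there is a prime $q$ with $\Lambda^{1/3}\le\log_2q\le\Lambda^{1/3}+2$. Let $r$ be the largest integer with $m(2q)^r\le L$, and let $d=8\lceil\sqrt r\,\rceil$. Then $r=\Theta(\Lambda^{2/3})$ and $d=\Theta(\Lambda^{1/3})$, so (7) holds for large $n$. Since $q^r>L/(m2^{r+1}q)$, we have

$$q^{kr-5k^2d}\ge n^{m-1}2^{-O(\Lambda^{2/3})}.$$

By Corollary 2, it suffices to cover the positive entries of (8) by $2^b(\sigma+1)$ positive rectangles.

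*Tests as demand vectors.* Represent $\mathbb F_q$ by $\{0,\dots,q-1\}$, and for $a\in\mathbb F_q^r$ define

$$e(a)=m\sum_{l=1}^ra_l(2q)^{l-1}\in[0,L).$$

A sum $\sum_l\delta_l(2q)^{l-1}$ with integers $|\delta_l|<2q$ vanishes only if all $\delta_l$ do. Hence $e$ is injective, and the integer $e(a)-e(a')$ determines $a-a'\in\mathbb F_q^r$.

To a test $h$ we associate the following pattern:

- for $i<m$, $w_{im}$ is the indicator of $e(A_i)$;
- for $i<i'<m$, $w_{ii'}$ is minus the indicator of $\{e(a)-e(a'):a,a'\in\mathbb F_q^r,\ a-a'\in A_i-A_{i'}\}$.

Let $W_h$ be its function $W$. Let $\bar\beta^h$ be the demand vector (3) with $\varepsilon=\eta/2$, which lies in the box.

Take any integer vector $\xi$, and suppose that $\xi_i-\xi_m\in e(A_i)$ for exactly $\nu$ indices $i<m$. Each pair of these indices contributes $-1$ to $W_h(\xi)$. Thus $W_h(\xi)\le\nu-\binom\nu2\le1$. By (2) and Proposition 2,

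$$\varphi(\bar\beta^h)\le C_0+\varepsilon.\tag{9}$$

For $x\in X$ put $\xi^x=(e(x_1),\dots,e(x_k),0)$. Let $F_x(\bar\beta)$ denote $F(2\xi^x)$, regarded as an affine function of $\bar\beta$. The equality case of Proposition 2 applies to $\xi^x$, and $W_h(\xi^x)=1-f_h(x)$. Therefore

$$\varepsilon f_h(x)=C_0+\varepsilon-F_x(\bar\beta^h).\tag{10}$$

Moreover, $F_x\le\varphi$ on the box. By (2) and Proposition 2, both functions equal $C_0$ at the center of the box.

*Columns as combinations of feasible points.* Fixing the binary variables splits the feasible set of the reformulation into at most $2^b$ nonempty polyhedra $P_\zeta$. For a feasible point $p$, let $\ell_p(\bar\beta)$ be its objective value. Choose one point in each minimal face of each $P_\zeta$, and call the resulting finite set $P^*$. Then $\varphi=\max_{p\in P^*}\ell_p$ on the box.

The gradient of $F_x$ is a subgradient of this maximum at the center of the box. It is therefore a convex combination of the gradients of those $\ell_p$ that attain the maximum there. These functions also agree with $F_x$ at the center, so

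$$F_x=\sum_{p\in P^*}\lambda_{xp}\ell_p,\qquad\lambda_{xp}\ge0,\qquad\sum_p\lambda_{xp}=1.\tag{11}$$

*The cover.* Let $s_1(p),\dots,s_\sigma(p)$ be the slacks of the inequalities at $p$, and put $s_0(p)=1$. By (9), the affine function $p\mapsto C_0+\varepsilon-\ell_p(\bar\beta^h)$ is nonnegative on each $P_\zeta$. By Farkas' lemma there are multipliers $\pi_{h\zeta l}\ge0$ such that it equals $\sum_{l=0}^\sigma\pi_{h\zeta l}s_l(p)$ on $P_\zeta$. Together with (10) and (11), this gives

$$\varepsilon f_h(x)=\sum_\zeta\sum_{l=0}^\sigma\pi_{h\zeta l}\Big(\sum_{p\in P^*\cap P_\zeta}\lambda_{xp}s_l(p)\Big).$$

The right hand side is a sum of at most $2^b(\sigma+1)$ nonnegative matrices of rank at most one. Their supports are positive rectangles, and they cover all positive entries. □

Theorem 1 and Corollary 1 together give the following.

**Corollary 3.** *Fix $m\ge2$, and consider reformulations on the set of all admissible data.*

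1. *In the worst case over instances with $n$ customers, the smallest linear reformulation has between $n^{m-1-o(1)}$ and $O(n^{m-1})$ inequalities.*
2. *For polynomially bounded integer costs, $O(n\log n)$ inequalities and $(m-1)\log_2n+O(1)$ binary variables suffice. For any constant $c$, a reformulation for $R(m,n)$ with $n^{c+o(1)}$ inequalities needs at least $(m-1-c-o(1))\log_2n$ binary variables.*

### 4.3. Running time

Theorem 1 does not apply to methods that rebuild their constraints for each demand vector. Proposition 2 also yields a conditional bound that applies to all exact methods.

We use two known results on the problem of deciding whether a graph with $N$ vertices has a clique of size $k$. It is W[1]-hard with parameter $k$ [7]. It also has no $g(k)N^{o(k)}$ time algorithm, for any computable $g$, under the exponential time hypothesis [6]. This hypothesis states that 3-SAT cannot be solved in time subexponential in the number of variables.

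**Theorem 2.** *Computing the recourse value exactly is W[1]-hard with parameter $m$. Under the exponential time hypothesis, it cannot be done in time $g(m)n^{o(m)}$ for any computable $g$. Both statements hold even if the costs are integer shortest path distances smaller than $n$, all deviations equal $4$, and the nominal demands are integers between $12$ and $20$.*

**Proof.** Take a graph on $\{1,\dots,N\}$ and an integer $k\ge2$. Put $m=k+1$ and $n=40m^3N^3$, so that $L=4mN^3$. Encode vertex $a$ by

$$e(a)=m(a+2Na^2)<L.$$

For $a\ne a'$, the nonzero integer

$$\frac{e(a)-e(a')}m=(a-a')\big(1+2N(a+a')\big)$$

determines the ordered pair $(a,a')$. Indeed, its residue modulo $2N$ gives $a-a'$, and division then gives $a+a'$.

For $i<m$, let $w_{im}$ be the indicator of $\{e(1),\dots,e(N)\}$. For $i<i'<m$, let $w_{ii'}$ be the indicator of the differences $e(a)-e(a')$ over ordered pairs of adjacent vertices. Use the demands (3) on $R(m,n)$ with $\varepsilon=1/2$.

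If $\varphi(\bar\beta)\ge C_0+\frac12\binom m2$, then (2) and Proposition 2 give a vector $\xi$ with $W(\xi)=\binom m2$. Its differences $\xi_i-\xi_m$ encode $k$ pairwise adjacent vertices. Conversely, if $a_1,\dots,a_k$ form a clique, the equality case of Proposition 2 shows that $\xi=(e(a_1),\dots,e(a_k),0)$ attains this value.

The construction takes polynomial time, and $m=k+1$. Multiplying all supplies, nominal demands and deviations by $4$ gives the stated data. □

**Remark 1.** The demands and relative deviations in Theorem 2 lie within the ranges used in the experiments of [10]. The theorem also holds for the full two-stage problem. Take zero opening and supply costs, and use the above supplies as capacities. Since $\varphi$ is nonincreasing in $y$, filling every source is optimal.

## 5. Conclusion

With a fixed number of sources and polynomially bounded integer costs, the $n$ binary variables of the formulation in [10] can be replaced by about $(m-1)\log_2n$ at nearly the same size. Among exact reformulations that keep the nominal demands in the objective, at most about $\log_2n$ more can be saved at that size in the worst case. Without binary variables, the exponent $m-1$ of plain enumeration is optimal. Under the exponential time hypothesis, the running time exponent of an exact algorithm cannot be sublinear in $m$ either.

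These results are asymptotic and concern the worst case. They do not address random instances or approximate reformulations. Two questions remain open. The first is to close the gap of $\log_2n$ binary variables. The second is whether the exponent $m-1$ is still necessary when the demands are fixed and only the $m$ supplies vary.
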